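# Partially Linear Additive Gaussian Graphical Models with a Mismeasured Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partially linear additive Gaussian graphical model (PLA-GGM), a confounder leaves the graph untouched while it is small and distorts it nonparametrically otherwise. We determine how weak an edge can be recovered when the confounder is measured with additive noise. If the characteristic function of the noise has a convergent logarithmic integral, $\sqrt n$-sparsistency survives at every noise scale. Under mild regularity this condition is also necessary. For Cauchy, Student and logistic noise the minimax threshold is $n^{-\omega/2+o(1)}$, where $\omega$ is an explicit harmonic measure. For Gaussian noise it is $\exp\{-(c+o(1))\log n/\log\log n\}$, with an explicit $c$ that does not depend on the noise variance.

## 1 Introduction

Graphs estimated from scientific data often reflect a nuisance variable as well as the system under study. In brain imaging, for example, head motion changes the apparent connectivity between regions. Geng, Yan, Kolar and Koyejo (2019) introduced PLA-GGMs for this situation. Their identifying assumption is that the confounder $G$ has no effect when $|G|\le g^*$, so that some samples are known to be clean.

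Motion, however, is itself estimated from the images. When only a noisy version of $G$ is recorded, the clean samples still exist, but we cannot tell which they are. This leads to our question: ***can the non-confounded graph be recovered at the $\sqrt n$ rate when no sample is known to be clean?***

Nonparametric errors-in-variables theory suggests not. Its pointwise rates are slower than $\sqrt n$ for Laplace noise and logarithmic for Gaussian noise (Fan and Truong, 1993). The clean interval changes the answer. The relevant issue becomes whether a function smoothed by the noise can vanish on the confounded region without vanishing on the clean one.

**Main Contributions**

- We prove $\sqrt n$-sparsistency whenever the noise characteristic function $\varphi$ satisfies $\int\log|\varphi(t)|/(1+t^2)\,dt>-\infty$. Zeros and irregular decay of $\varphi$ are allowed. We prove the converse when $|\varphi|$ is monotone and the noise has a moment of some positive order.
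- For Cauchy, Student, logistic and Gaussian noise, we find the minimax threshold including the leading constant in its exponent. The lower bounds hold inside the PLA-GGM, at every fixed order of smoothness.

## 2 Modeling

As in Geng et al. (2019), the density of $Z\in\mathbb R^p$ given $G=g$ is proportional to
$$
\exp\Big\{\sum_j\Omega_{jj}(g)z_j+\sum_{j<j'}\Omega_{jj'}(g)z_jz_{j'}-\tfrac12\sum_jz_j^2\Big\},\qquad \Omega(g)=\Omega_0+R(g).
$$
The precision matrix $K(g)$ thus has unit diagonal and off-diagonal entries $-\Omega_{jj'}(g)$. Put $K_0=K(0)$ and $\Sigma_0=K_0^{-1}$. The target is the graph of the nonzero off-diagonal entries of $\Omega_0$.

The confounder has an unknown density $f$ on $[-1,1]$. For a known $g^*\in(0,1)$, let
$$
I=[-g^*,g^*],\qquad J=\{g:g^*\le|g|\le1\}.
$$
The model requires $R=0$ on $I$.

We change only what is observed. The data are $n$ independent copies of $(Z,X)$, where
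$$
X=G+U
$$
and $U$ is independent of $(Z,G)$. The law of $U$ is known, and $\varphi(t)=\mathbb Ee^{itU}$.

## 3 Signed Weighting Method

### 3.1 Signed Weights

For a real function $a$, put $w_a(g)=\mathbb E\,a(g+U)$. Weighting samples by $a(X)$ has the same effect in expectation as weighting them by $w_a(G)$. We therefore want $w_a$ to be large on $I$ and negligible on $J$. This generally forces $a$ to take both signs.

Define
$$
\hat{\mathbb E}_aY=\frac{\sum_ia(X_i)Y_i}{\sum_ia(X_i)},\qquad
\hat\Sigma=\hat{\mathbb E}_a[ZZ^\top]-\hat{\mathbb E}_a[Z]\,\hat{\mathbb E}_a[Z]^\top .
$$

### 3.2 $L_1$-Minimizing Estimator

Since $\hat\Sigma$ may be indefinite, we use the linear program of Cai, Liu and Luo (2011). Column $j$ of $\hat K$ solves
$$
\min_v\|v\|_1\quad\text{subject to}\quad\|\hat\Sigma v-e_j\|_\infty\le\lambda .
$$
We report an edge between $j<j'$ when $|\hat K_{jj'}|>2L\lambda$, where $L$ is the constant in Assumption 1 below.

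## 4 Sparsistency and Its Limits

### 4.1 Assumptions

Fix $L\ge4$ and an integer $\beta\ge2$. Let $\mathcal F$ be the set of $L$-Lipschitz densities on $[-1,1]$ that are bounded below by $1/L$.

**Assumption 1.**

- The density $f$ belongs to $\mathcal F$.
- Each entry of $R$ has continuous derivatives of orders $0,\dots,\beta$, all bounded by $L$.
- For all $j$ and $g$, $\mathbb E[Z_j^2\mid G=g]\le L$ and $\sum_{j'}|K_{0,jj'}|\le L$.

The last bound holds for every graph of degree at most $L-1$. No incoherence condition is needed.

**Definition 1.** The *recovery threshold* $\kappa_{n,p}$ is the infimum of the $\kappa$ with the following property. Some procedure returns the true graph with probability at least $3/4$ in every model that satisfies Assumption 1 and has $|\Omega_{0,jj'}|\ge\kappa$ on all edges.

The next assumption is used only in Theorem 2. Write $S_\tau=\{z:|\operatorname{Im}z|<\tau\}$.

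**Assumption 2.** The noise has a positive density $k$ that extends holomorphically to $S_\tau$. The ratio $|k(x+z)|/k(x)$ is bounded over $x\in\mathbb R$ and $z$ in any compact subset of $S_\tau$. For each $\tau'>\tau$, $\inf_te^{\tau'|t|}|\varphi(t)|>0$.

Throughout, $n\to\infty$ and $p=p_n\ge2$. The noise law, $g^*$, $L$ and $\beta$ are fixed, and constants may depend on them.

### 4.2 Main Theoretical Results

All three upper bounds come from one guarantee.

**Lemma 1.** *Let $a$ be bounded with $D=\inf_{f\in\mathcal F}\int w_af>0$, and set*
$$
\delta(a)=\frac{\sup_J|w_a|+\|a\|_\infty\sqrt{\log p/n}}{D}.
$$
*There are $c,C>0$, depending only on $L$, such that if $\delta(a)\le c$ and $\lambda=C\delta(a)$, then $\|\hat K-K_0\|_{\max}\le2L\lambda$ with probability at least $1-p^{-2}$. In particular, $\kappa_{n,p}\le4LC\delta(a)$.*

Let $\bar\varphi(t)=\sup_{|s|\ge|t|}|\varphi(s)|$.

**Theorem 1.** *Suppose $\log p=o(n)$.*

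*(a) If $\displaystyle\int_{\mathbb R}\frac{\log|\varphi(t)|}{1+t^2}\,dt>-\infty$, then $\kappa_{n,p}\asymp\sqrt{\log p/n}$.*

*(b) If $\displaystyle\int_{\mathbb R}\frac{\log\bar\varphi(t)}{1+t^2}\,dt=-\infty$ and $\mathbb E|U|^\gamma<\infty$ for some $\gamma>0$, then $\kappa_{n,p}\big/\sqrt{\log p/n}\to\infty$.*

When $|\varphi|$ is nonincreasing on $[0,\infty)$, the two integrals coincide and the criterion is exact. In case (a), a single bounded weight cancels the confounding exactly, for all $R$ and $f$. The rate is then that of unconfounded data, even if the noise is much wider than the range of $G$.

The next two theorems give the threshold in the standard cases where the integral diverges.

**Theorem 2.** *Suppose Assumption 2 holds and $\log p=n^{o(1)}$. Put $A=\tanh^2\frac{\pi g^*}{2\tau}$ and $B=\tanh^2\frac{\pi}{2\tau}$. Then*
$$
\kappa_{n,p}=n^{-\omega/2+o(1)},\qquad
\omega=\frac{\int_0^A\{(A-t)(B-t)(1-t)\}^{-1/2}\,dt}{\int_{-\infty}^A\{(A-t)(B-t)(1-t)\}^{-1/2}\,dt}\in(0,1).
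$$

The exponent $\omega$ is the probability that planar Brownian motion started at $0$ leaves $S_\tau$ before it hits $J$.

**Theorem 3.** *Suppose $U\sim N(0,\sigma^2)$ with $\sigma>0$, and $\log p=n^{o(1)}$. Then*
$$
\kappa_{n,p}=\exp\Big\{-\big(\operatorname{artanh}g^*+o(1)\big)\frac{\log n}{\log\log n}\Big\}.
$$

Neither exponent depends on $\beta$. The estimators make no use of the smoothness of $R$, and the lower bounds show that no fixed amount of smoothness improves the exponents. All proofs are in the Supplements.

## 5 Related Methods

### 5.1 Discarding Samples

The estimator of Geng et al. (2019) needs $G$ itself. A natural substitute is to keep only the samples with small $|X|$. But for uniform $G$ and Laplace, Gaussian or Assumption 2 noise, $\mathbb P(G\in J\mid X=x)$ is bounded away from zero. In the Gaussian case this holds because $\cosh(xg/\sigma^2)$ increases with $|g|$. In the other cases the likelihood ratios are bounded. So every nonnegative weight retains a fixed share of confounded data.

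### 5.2 Errors-in-Variables Regression

The closest earlier work is that of Butucea and Taupin (2008, Examples 5 and 6), who deconvolve smooth, compactly supported weights. Their regression models are parametric, but their weights also apply here. When $|\varphi(t)|$ decays like $e^{-c|t|^\alpha}$, they obtain the $\sqrt n$ rate for $\alpha<1$. For $\alpha\ge1$ they obtain upper bounds of the form $\exp\{-c(\log n)^{s/\alpha}\}$ with $s<1$.

Theorem 1 removes their conditions on the zeros and decay profile of $\varphi$, and adds a converse. For Cauchy noise, Theorem 2 replaces a subpolynomial bound by the optimal polynomial exponent. For Gaussian noise, Theorem 3 raises the exponent from $o(\sqrt{\log n})$ to the optimal multiple of $\log n/\log\log n$.

Eckles et al. (2020) also use weights that balance a latent variable, in regression discontinuity designs. Mallik et al. (2011) study regression functions with a flat baseline when the covariate is observed exactly.

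### 5.3 Functionals of Mixtures

Polyanskiy and Wu (2019) express the minimax risk of an affine functional, over a convex class of mixing laws, through a modulus of continuity. Chen, Gu and Kwon (2025) rule out polynomial rates for nonanalytic linear functionals under Gaussian noise. Our class is not convex, because the mixing law lies on the graph of the smooth function $\Omega(\cdot)$.

Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). To match moments on a graph, we use a Chebyshev curve, an idea from cubature at Padua points (Bos et al., 2006). Exponents like $\omega$ are familiar from stable analytic continuation (Demanet and Townsend, 2019). The majorant used for Theorem 1(a) comes from prediction theory (Dym and McKean, 1976), and the duality step for Theorem 1(b) follows van der Vaart (1991).

## 6 Examples

The results are theoretical, and we illustrate them with standard noise laws.

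| Noise | Threshold $\kappa_{n,p}$ |
|---|---|
| Laplace; symmetric stable of index below 1 | $\asymp\sqrt{\log p/n}$ |
| Any law bounded on one side, such as uniform or truncated Gaussian | $\asymp\sqrt{\log p/n}$ |
| Cauchy of scale $\tau$; Student $t_\nu$ ($\tau=\sqrt\nu$); logistic ($\tau=\pi$) | $n^{-\omega/2+o(1)}$ |
| Gaussian | $n^{-(\operatorname{artanh}g^*+o(1))/\log\log n}$ |

For Laplace noise of scale $s$, an explicit weight is $a=w-s^2w''$ with $w(g)=(1-(g/g^*)^2)_+^3$. It satisfies $w_a=w$.

For a law bounded on one side, $|\varphi|$ is the boundary modulus of a nonzero bounded holomorphic function on a half-plane. Its logarithmic integral therefore converges.

In the third row, Assumption 2 follows from the explicit densities. Up to constants, the characteristic functions are $e^{-\tau|t|}$, $|t|^{\nu/2}K_{\nu/2}(\sqrt\nu|t|)$ (a Bessel function) and $t/\sinh\pi t$. For Cauchy noise with $\tau=g^*=1/2$, the exponent is $\omega/2\approx0.37$.

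## 7 Conclusions and Future Works

A PLA-GGM needs clean samples to exist, but they need not be recognizable. The cost of not recognizing them is governed by the quasi-analyticity of the noise.

Several questions remain. Theorem 1 leaves a gap when $|\varphi|$ is very irregular, and its general weight comes from an existence argument. The lower bounds in Theorems 2 and 3 use that $f$ is unknown. We have also assumed a known noise law throughout.

# Supplements

We write $\hat\psi(z)=\int\psi(g)e^{izg}\,dg$ for the Fourier transform of a function, and $T_m$ for the Chebyshev polynomial of degree $m$.

## A Proof of Lemma 1

Let $Y$ be one of the variables $Z_j$ or $Z_jZ_{j'}$, and put $Y_0=\mathbb E[Y\mid G=0]$. Since $U$ is independent of $(Z,G)$ and $R=0$ on $I$,
$$
\big|\mathbb E[a(X)(Y-Y_0)]\big|=\Big|\int_Jw_a(g)\big(\mathbb E[Y\mid G=g]-Y_0\big)f(g)\,dg\Big|\le2L\sup_J|w_a|.
$$
Because $D\le\|a\|_\infty$, the condition $\delta(a)\le c\le1$ implies $\log p\le n$.

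The variables $a(X)$ and $a(X)(Y-Y_0)$ have subexponential norm at most $C_1\|a\|_\infty$. By Bernstein's inequality and a union bound, with probability at least $1-p^{-2}$ all their sample means are within $C_2\|a\|_\infty\sqrt{\log p/n}$ of their expectations.

On this event, $n^{-1}\sum_ia(X_i)\ge D/2$ if $c$ is small. Hence $|\hat{\mathbb E}_aY-Y_0|\le C_3\delta(a)$ for every $Y$, and $\|\hat\Sigma-\Sigma_0\|_{\max}\le\lambda/L$ for a suitable $C$.

It follows that $K_0e_j$ is feasible, so the solution $\hat v$ has $\|\hat v\|_1\le L$. Therefore $\|\Sigma_0\hat v-e_j\|_\infty\le2\lambda$. Multiplying by $K_0$ gives $\|\hat v-K_0e_j\|_\infty\le2L\lambda$. Thresholding then succeeds whenever all edges exceed $4L\lambda$. ∎

## B Proof of Theorem 1

We use two classical results.

**Multiplier theorem** (Beurling and Malliavin, 1962). Let $F$ be entire of exponential type, with $\int\log^+|F(t)|/(1+t^2)\,dt<\infty$. For every $\epsilon>0$ there is an entire $\mu\not\equiv0$, of exponential type at most $\epsilon$, such that $\mu F$ is bounded on $\mathbb R$.

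**Beurling's quasi-analyticity theorem** (Koosis, 1988, Section VII.B). Let $F\in L^2(-\pi,\pi)$ have Fourier coefficients $c_j$ with $\sum_{N\ge1}N^{-2}\log\sum_{|j|\ge N}|c_j|^2=-\infty$. If $F$ vanishes on a set of positive measure, then $F=0$.

### B.1 The upper bound in (a)

Let $v(t)=|\varphi(t)|/\sqrt{1+t^2}$. Equip complex $L^2[-1,1]$ with the weaker norm $\|\psi\|_*=\|\hat\psi v\|_{L^2(\mathbb R)}$. Let $L^2(J)$ be the subspace of functions that vanish on $I$.

**Lemma 2.** *Under the hypothesis of (a), $L^2(J)$ is closed in $(L^2[-1,1],\|\cdot\|_*)$.*

We first deduce the upper bound. The set $\mathcal F$ is convex, is disjoint from $L^2(J)$, and is compact by the Arzelà–Ascoli theorem. By Hahn–Banach, some $\|\cdot\|_*$-continuous linear functional $\ell$ vanishes on $L^2(J)$ and has $\operatorname{Re}\ell\ge1$ on $\mathcal F$. The Riesz theorem gives
$$
\ell(\psi)=\int\hat\psi(t)\varphi(t)b(t)\,dt,\qquad\int|b(t)|^2(1+t^2)\,dt<\infty .
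$$
Then $b\in L^1$, so $a(x)=\operatorname{Re}\int b(t)e^{itx}dt$ is bounded and continuous. For real $\psi$, Fubini's theorem gives $\int\psi w_a=\operatorname{Re}\ell(\psi)$. Hence $w_a=0$ on $J$ and $D\ge1$. Lemma 1 now gives $\kappa_{n,p}=O(\sqrt{\log p/n})$.

*Proof of Lemma 2.*

**Step 1: a majorant.** Let $M(z)=\sup\{|\hat\psi(z)|:\|\psi\|_*\le1\}$ and $h=-\log v\ge0$. By hypothesis, $\int h/(1+t^2)<\infty$. Write $P_z$ for the Poisson integral at a nonreal point $z$.

The function $e^{\pm iz}\hat\psi(z)$ is bounded in the half-plane $\pm\operatorname{Im}z>0$. For $\|\psi\|_*\le1$, the Poisson and Jensen inequalities therefore give
$$
\begin{aligned}
\log|\hat\psi(z)|&\le|\operatorname{Im}z|+P_z[\log|\hat\psi v|]+P_z[h]\\
&\le|\operatorname{Im}z|+\tfrac12\log^+\frac1{|\operatorname{Im}z|}+P_z[h].
\end{aligned}\tag{1}
$$
The left side is subharmonic. So it is bounded by the average of the last expression, which is nonnegative, over any disc centered at $z$.

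For $s\ge1$, the Poisson kernel at $t$ has integral at most $Cs^3/(1+t^2)$ over the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le s$. Averaging (1) over a disc of radius $1+|z|$ thus gives
$$
\log M(z)\le C(1+|z|).
$$
Next, $\int P_{x+is}[h]\,(1+x^2)^{-1}dx=\pi P_{i(1+|s|)}[h]$, which is bounded for $0<|s|\le1$. Averaging (1) over unit discs with real centers thus gives
$$
\int\frac{\log^+M(t)}{1+t^2}\,dt<\infty .
$$

**Step 2: a multiplier.** Orthonormalize the polynomials in $\|\cdot\|_*$ to obtain a complete system $(e_j)$. Then $M(z)^2=\sum_j|\hat e_j(z)|^2$. The series
$$
\Phi(z)=\sum_j\hat e_j(z)\overline{\hat e_j(\bar z)}
$$
converges pointwise, with partial sums bounded by $M(z)M(\bar z)$. So $\Phi$ is entire of exponential type, and $\Phi=M^2$ on $\mathbb R$.

Fix $0<\epsilon<g^*/12$. Let $\mathcal M$ be the set of nonzero entire functions $\mu$, of exponential type at most $\epsilon$, for which $(1+t^2)(1+M(t))|\mu(t)|$ is bounded on $\mathbb R$. The multiplier theorem, applied to $(1+z^2)(1+\Phi)$, shows that $\mathcal M$ is nonempty. Dividing out a zero preserves membership in $\mathcal M$. By Paley–Wiener, each $\mu\in\mathcal M$ equals $\hat u$ for a continuous $u$ supported in $[-\epsilon,\epsilon]$.

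**Step 3: splitting the limit.** Suppose $\psi_l\in L^2(J)$, $\psi\in L^2[-1,1]$ and $\|\psi_l-\psi\|_*\to0$. For $\mu=\hat u\in\mathcal M$,
$$
\|u*(\psi_l-\psi)\|_\infty\le\frac{\|\psi_l-\psi\|_*}{2\pi}\int|\mu|M\longrightarrow0.
$$
So $u*\psi$ vanishes for $|g|<g^*-\epsilon$. The same is then true of $u*\psi_I$, where $\psi_I=\psi1_I$. Thus $u*\psi_I$ is a sum of two pieces, supported within $\epsilon$ of $g^*$ and of $-g^*$. Taking transforms,
$$
\mu(z)\hat\psi_I(z)=e^{ig^*z}A_\mu^+(z)+e^{-ig^*z}A_\mu^-(z),\qquad|A_\mu^\pm(z)|\le Ce^{\epsilon|z|}.\tag{2}
$$

**Step 4: removing the multiplier.** Suppose $\mu=(z-z_0)^d\mu_1$ with $\mu_1$ entire. Then $\mu_1=\hat u_1\in\mathcal M$ and $u=(i\partial_g-z_0)^du_1$. Differentiation does not enlarge supports, so it acts on the two pieces separately. Hence $A_\mu^\pm=(z-z_0)^dA_{\mu_1}^\pm$, and both quotients $A_\mu^\pm/\mu$ are entire.

The mean of $\log|\mu|$ over the circle $|z|=s$ is nondecreasing in $s$, and $|\mu(z)|\le Ce^{\epsilon|z|}$. So for $s\ge1$ the mean of $\log^+|A_\mu^\pm/\mu|$ over that circle is at most $2\epsilon s+C$. The Poisson inequality with $s=2|z|$ shows that the quotients have exponential type at most $12\epsilon$.

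Divide (2) by $\mu$ and take Borel transforms. The left side gives the Cauchy transform $\int\psi_I(g)(\zeta-ig)^{-1}dg$. The right side gives a function holomorphic outside the two closed discs of radius $12\epsilon$ centered at $\pm ig^*$. The Cauchy transform therefore has no jump across the segment between the discs. By Stieltjes inversion, $\psi=0$ almost everywhere on $|g|<g^*-12\epsilon$. Letting $\epsilon\to0$ gives $\psi\in L^2(J)$. ∎

### B.2 The lower bounds

In this subsection $G$ is uniform.

**Lemma 3.** *Let $\psi\in C^\infty[-1,1]$ equal $1$ on $I$, and suppose $\|\mathbb E[\psi(G)\mid X]\|_2\le s$, where $s>0$. Then $\kappa_{n,p}\ge(4s)^{-1}\sqrt{\log p/n}$ for all large $n$.*

*Proof.* Let $\epsilon=(4s)^{-1}\sqrt{\log p/n}$, which tends to $0$. Consider the null model $\Omega\equiv0$. For each pair $j<j'$, consider also the model whose only nonzero entries are $\Omega_{jj'}=\Omega_{j'j}=\epsilon\psi$. These $N=1+\binom p2$ models have distinct graphs and satisfy Assumption 1 for large $n$.

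For small $\theta$,
$$
\sqrt{1-\theta^2}\,e^{\theta z_jz_{j'}}=1+\theta z_jz_{j'}+O(\theta^2)
$$
in $L^2$ of the standard Gaussian law. Substitute $\theta=\epsilon\psi(G)$ and condition on $X$. For one observation, the $\chi^2$ divergence of each alternative from the null is then at most $(\epsilon s+C_\psi\epsilon^2)^2$. So the mutual information between a uniformly chosen model and the sample is at most $(1/16+o(1))\log p$.

By Fano's inequality, success probability $3/4$ requires mutual information at least
$$
\log N-\tfrac14\log(N-1)-0.563\ge0.18\log N\ge0.18\log p .
$$
Hence no procedure succeeds at level $\epsilon$. ∎

Taking $\psi\equiv1$ completes (a). Part (b) needs one more lemma.

**Lemma 4.** *Assume the hypotheses of (b). If $\mathbb Ea(X)^2<\infty$ and $w_a=0$ almost everywhere on $J$, then $w_a=0$ almost everywhere on $[-1,1]$.*

*Proof.* We may take $\gamma\le1$. The sequence $\Lambda_N=\min\{N,-\log\bar\varphi(N)\}$ is nondecreasing, and $\sum_N\Lambda_N/N^2=\infty$. Indeed, if $\Lambda_N=N$ infinitely often, each corresponding block $[N,2N]$ contributes at least $1/4$. Otherwise the divergence follows from the hypothesis.

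Put $Q=e^{\Lambda_N/2}$ and $a_N(x)=a(x)1\{|a(x)|\le Q,\ |x|\le Q\}$. The Markov and Cauchy–Schwarz inequalities give
$$
\|w_a-w_{a_N}\|_{L^1[-1,1]}\le2\,\mathbb E|a(X)-a_N(X)|\le CQ^{-\gamma/2}.
$$
Also $\|a_N\|_{L^2(\mathbb R)}\le\sqrt2Q^{3/2}$. Let $v_N$ be the projection of $w_{a_N}$ onto frequencies in $[-N,N]$. By Plancherel,
$$
\|w_{a_N}-v_N\|_{L^2(\mathbb R)}\le\sqrt2Q^{3/2}\bar\varphi(N)\le\sqrt2Q^{-1/2}.
$$

The function $v_N$ is entire, and on $|z|\le e$ it satisfies $|v_N(z)|\le C\sqrt NQ^{3/2}e^{N|z|}\le Ce^{4N}$. Its Taylor polynomial of degree $5N$ therefore has error at most $Ce^{-N}$ on $[-1,1]$.

Combining these bounds, $W(g)=\int_{-1}^gw_a$ is uniformly within $Ce^{-\gamma\Lambda_N/4}$ of a polynomial of degree $5N+1$. So the Fourier coefficients of $W(\cos s)$ satisfy
$$
\sum_{|j|>5N+1}|c_j|^2\le Ce^{-\gamma\Lambda_N/2}.
$$
Since $W=0$ on $[-1,-g^*]$, Beurling's theorem gives $W\equiv0$. ∎

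Now consider the subspace of $L^2(P_X)$ formed by the functions $\mathbb E[\chi(G)\mid X]$, with $\chi$ smooth and supported in the interior of $J$. If $a$ is orthogonal to it, then $w_a=0$ almost everywhere on $J$. Lemma 4 then gives $\mathbb Ea(X)=0$. So the constant $1$ lies in the closure of the subspace.

Lemma 3 therefore applies, with $\psi=1-\chi$, for every $s>0$. This proves (b). ∎

## C Proofs of Theorems 2 and 3

### C.1 A change of coordinate

Both proofs use a smooth even function $y$ on $[-1,1]$ with
$$
y'<0\text{ on }(0,1],\qquad y(g^*)=1,\qquad y(1)=-1.\tag{3}
$$
Put $\rho=y(0)+\sqrt{y(0)^2-1}$. Then $|T_m(y)|\le1$ on $J$, and $1\le T_m(y)\le\rho^m$ on $I$. Continuity at $0$ gives $\int_IT_m(y)=\rho^{m(1+o(1))}$.

For Theorem 3, take
$$
y(g)=\frac{1+g^{*2}-2g^2}{1-g^{*2}},\qquad\text{so that}\quad\log\rho=2\operatorname{artanh}g^*.\tag{4}
$$

For Theorem 2, let $\zeta(g)=\tanh^2(\pi g/2\tau)$. This is a proper map of $S_\tau$ onto $\mathbb C\setminus[1,\infty)$ that identifies exactly $g$ and $-g$. The Schwarz–Christoffel integral
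$$
u(\zeta)=\int_\zeta^A\{(A-t)(B-t)(1-t)\}^{-1/2}dt
$$
maps the upper half-plane onto a rectangle with side lengths $H_1=u(-\infty)$ and $H_2=|u(B)|$.

Let $\mathcal E_r$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $r$, and take $r=e^{\pi H_1/H_2}$. The map $u\mapsto\cosh(\pi u/H_2)$ sends the rectangle onto half of $\mathcal E_r$. The three sides corresponding to $(-\infty,1)$ go to the major axis. By reflection, we obtain a conformal map $\Psi:\mathbb C\setminus[1,\infty)\to\mathcal E_r$. It is decreasing on $(-\infty,1)$, with $\Psi(A)=1$ and $\Psi(B)=-1$.

Set $y=\Psi\circ\zeta$. Then (3) holds, and
$$
\frac{\log\rho}{\log r}=\frac{u(0)}{H_1}=\omega.\tag{5}
$$
Every even holomorphic function on $S_\tau$ is a holomorphic function of $y\in\mathcal E_r$. The function $\operatorname{Re}u(\zeta(g))/H_1$, extended by symmetry, is harmonic on $S_\tau\setminus J$ with boundary values $0$ on $J$ and $1$ on $\partial S_\tau$. This gives the Brownian interpretation of $\omega$.

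### C.2 Upper bounds

**Theorem 2.** Fix $\tau'>\tau$, and in this paragraph form $y,\rho,r$ with $\tau'$ in place of $\tau$. Let $w(g)=e^{-g^2}T_m(y(g))$. Since $|T_m|\le r^m$ on $\mathcal E_r$, shifting the contour gives $|\hat w(t)|\le Cr^me^{-\tau'|t|}$. By Assumption 2, the real function
$$
a(x)=\frac1{2\pi}\int\frac{\hat w(t)}{\varphi(-t)}e^{-itx}dt
$$
satisfies $w_a=w$ and $\|a\|_\infty\le Cr^m$. Moreover $\sup_J|w|\le1$, and $D\ge L^{-1}\int_Iw-1=\rho^{m(1+o(1))}$.

Take $m=\lfloor\log n/(2\log r)\rfloor$. Lemma 1 and (5) give $\kappa_{n,p}\le n^{-\omega(\tau')/2+o(1)}$. The formula for $\omega$ is continuous in $\tau$, so we may let $\tau'\downarrow\tau$.

**Theorem 3.** Put $\nu=m^{-1/2}$ and
$$
y_\nu(g)=\frac{2\cos\nu g-\cos\nu g^*-\cos\nu}{\cos\nu g^*-\cos\nu}.
$$
This function satisfies (3), converges uniformly on $[-1,1]$ to (4), and is bounded by $Cm$ on $\mathbb R$. Hence
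$$
w=T_m(y_\nu)=\sum_{|j|\le m}c_je^{ij\nu g},\qquad|c_j|\le(Cm)^m.
$$
Let $a(x)=\sum_jc_je^{ij\nu x}/\varphi(j\nu)$, so that $w_a=w$. Since $\varphi(j\nu)\ge e^{-\sigma^2m/2}$, we have $\|a\|_\infty\le e^{m\log m+O(m)}$. As before, $\sup_J|w|\le1$ and $D\ge\rho^{m(1+o(1))}$.

Fix $s\in(0,1)$ and take $m=\lfloor(1-s)\log n/(2\log\log n)\rfloor$. Then $\|a\|_\infty\sqrt{\log p/n}\to0$, so Lemma 1 gives $\kappa_{n,p}\le\rho^{-m(1+o(1))}$. Use (4) and let $s\downarrow0$.

### C.3 Lower bounds

The following lemma is proved in Section C.4.

**Lemma 5.** *Let $y$ satisfy (3), and fix $\rho_1>\rho$. For all large $m$, there are even densities $f_0,f_1\in\mathcal F$ and even functions $\theta_0,\theta_1$ with the following properties.*

1. *The derivatives of $\theta_0$ and $\theta_1$ of orders $0,\dots,\beta$ are continuous and bounded by $1/8$.*
2. *On $I$, we have $f_0=f_1$, $\theta_0=0$ and $\theta_1=\epsilon:=\rho_1^{-m}$.*
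3. *For $0\le i\le m$ and $0\le j\le m^2$, $\int y^i\theta_0^jf_0=\int y^i\theta_1^jf_1$.*

For $l=0,1$, let model $l$ have density $f_l$, entries $\Omega_{12}=\Omega_{21}=\theta_l$, and all other entries zero. Both models satisfy Assumption 1. One has the empty graph, and the other has a single edge of strength $\epsilon$. The coordinates $Z_3,\dots,Z_p$ are independent noise and can be ignored.

Let $k$ be the noise density, and put
$$
k_g(x)=\tfrac12\{k(x-g)+k(x+g)\},\qquad
\phi_\theta(z)=\frac{\sqrt{1-\theta^2}}{2\pi}e^{-|z|^2/2+\theta z_1z_2}.
$$
By evenness, the density of $(X,Z_1,Z_2)$ is
$$
q_l(x,z)=\int k_g(x)\phi_{\theta_l(g)}(z)f_l(g)\,dg .
$$
In both theorems, $k_g\ge ck$ for $|g|\le1$. Therefore
$$
q_0(x,z)\ge c\,k(x)e^{-9|z|^2/16}.\tag{6}
$$

For complex $|\theta|\le1/4$, we have $|\phi_\theta(z)|\le Ce^{-3|z|^2/8}$. The square of this envelope is integrable against $e^{9|z|^2/16}dz$. By Cauchy's estimates, $|\phi_\epsilon-\phi_0|$ is at most $C\epsilon$ times the envelope. For $|\theta|\le1/8$, the Taylor remainder in $\theta$ after degree $m^2$ is at most $C2^{-m^2}$ times the envelope.

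Write $\|\cdot\|$ for the norm of $L^2(dx/k(x))$. Suppose $k_g=\tilde k_g+d_g$, where $\tilde k_g$ is a polynomial of degree at most $m$ in $y(g)$ and $\sup_g\|\tilde k_g\|\le C$. Insert this decomposition into $q_1-q_0$.

By property 3, the product of $\tilde k_g$ with the Taylor polynomial of $\phi_\theta$ contributes zero. By property 2, the contribution of $d_g$ over $I$ carries the factor $\phi_\epsilon-\phi_0$. Minkowski's inequality and (6) then give
$$
\chi^2(q_1\|q_0)^{1/2}\le C\Big(\sup_J\|d_g\|+\epsilon\sup_I\|d_g\|+2^{-m^2}\Big).\tag{7}
$$
If the right side is $o(n^{-1/2})$, the laws of the two samples have total variation distance tending to zero. In that case $\kappa_{n,p}\ge\rho_1^{-m}$ for large $n$.

**Theorem 2.** Fix $r_1\in(\rho,r)$. For each $x$, the ratio $k_g(x)/k(x)$ is a holomorphic function of $y\in\mathcal E_r$. By Assumption 2 and the properness of $y$, it is bounded on the closure of $\mathcal E_{r_1}$, uniformly in $x$. Its $i$th Chebyshev coefficient is thus at most $Cr_1^{-i}$.

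Truncating the Chebyshev series at degree $m$ gives
$$
\sup_J\|d_g\|\le Cr_1^{-m},\qquad\sup_I\|d_g\|\le C(\rho/r_1)^m .
$$
So (7) is $O(r_1^{-m})$. Take $m=\lceil(1+s)\log n/(2\log r_1)\rceil$ with $s>0$. Then let $s\downarrow0$, $r_1\uparrow r$ and $\rho_1\downarrow\rho$. By (5), $\kappa_{n,p}\ge n^{-\omega/2-o(1)}$.

**Theorem 3.** The Hermite generating function gives
$$
k_g(x)=k(x)\sum_{i\ge0}\frac{(g/\sigma)^{2i}}{(2i)!}\mathrm{He}_{2i}(x/\sigma).
$$
Since $g^2$ is an affine function of $y$, we may truncate at $i=m$. Orthogonality gives, for $|g|\le1$,
$$
\|d_g\|^2\le\sum_{i>m}\frac{\sigma^{-4i}}{(2i)!}=e^{-2m\log m+O(m)}.
$$
Take $m=\lceil(1+s)\log n/(2\log\log n)\rceil$ with $s>0$. Then (7) is $o(n^{-1/2})$. Letting $s\downarrow0$ and $\rho_1\downarrow\rho$, and using (4), completes the proof. ∎

### C.4 Proof of Lemma 5

The idea is to make $\theta_0$ oscillate so quickly on $J$ that, for polynomials of the required degrees, $y$ and $\theta_0$ behave like independent variables.

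**The functions $\theta_l$.** Choose $c\in(0,1)$ so close to $1$ that $\xi=y/c$ satisfies
$$
\rho_2:=\xi(0)+\sqrt{\xi(0)^2-1}<\rho_1 .
$$
Let $N=2m+5$ and $\eta=N^{-2\beta-1}$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Fix also a smooth even $b:[-1,1]\to[0,1]$ that equals $1$ on $I$ and has compact support in $\{\xi>1\}$. Define
$$
\theta_0=\eta\,T_N(\xi)\,\chi\big(N^2(\xi^2-1)\big),\qquad\theta_1=\theta_0+\epsilon b .
$$
For large $m$, the supports of $\theta_0$ and $b$ are disjoint.

On the interval $x^2\le1+N^{-2}$, we have $|T_N(x)|\le\cosh1<2$. By Markov's inequality for polynomials, $|T_N^{(j)}|\le2N^{2j}$ there. Hence the $C^\beta$ norms of $\theta_0$ and $\theta_1$ are $O(1/m)$. This proves property 1.

**The densities.** Let $P(x,x')$ be the reproducing kernel of the polynomials of degree at most $m$ for the weight $(1-x^2)^{3/2}$ on $[-1,1]$. Let
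$$
Q(t,t')=1+2\sum_{j=1}^{m^2}T_j(t)T_j(t'),
$$
which is the reproducing kernel of degree $m^2$ for the arcsine law. For $|x|\le1$, define
$$
H(x)=(1-x^2)^{3/2}\int_0^1P\big(x,\xi(g)\big)\Big\{Q\big(T_N(x),\epsilon b(g)/\eta\big)-Q\big(T_N(x),0\big)\Big\}\,dg,
$$
and put $H(x)=0$ for $|x|>1$. Set
$$
f_0=\tfrac12,\qquad f_1=\tfrac12-\tfrac12H(\xi)|\xi'| .
$$
Since $\xi>1$ on $I$, property 2 holds.

**Moment matching.** Fix $i\le m$, $j\le m^2$ and real $x',t'$. Substituting $x=\cos s$ gives
$$
\int_{-1}^1x^i\big(\eta T_N(x)\big)^j(1-x^2)^{3/2}P(x,x')Q\big(T_N(x),t'\big)dx=\int_0^\pi F_1(s)F_2(Ns)\,ds,
$$
where
$$
F_1(s)=\sin^4s\,\cos^is\;P(\cos s,x'),\qquad F_2(s)=(\eta\cos s)^jQ(\cos s,t').
$$
Both are cosine polynomials, and $F_1$ has degree at most $2m+4<N$. So only the constant term of $F_2$ contributes. By the two reproducing properties, the integral equals
$$
\int_0^\pi F_1\cdot\frac1\pi\int_0^\pi F_2=(x')^i(\eta t')^j .
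$$
Since $\theta_0$ and $b$ have disjoint supports, it follows that
$$
\int_{-1}^1x^i\big(\eta T_N(x)\big)^jH(x)\,dx=\int_0^1\xi^i\big(\theta_1^j-\theta_0^j\big)\,dg .
$$
On $\{|\xi|\le1\}$ we have $\theta_1=\eta T_N(\xi)$. Evenness and the substitution $x=\xi(g)$ therefore give
$$
\int_{-1}^1\xi^i\theta_1^jf_1=\int_0^1\xi^i\theta_1^j-\int_0^1\xi^i(\theta_1^j-\theta_0^j)=\int_{-1}^1\xi^i\theta_0^jf_0 .
$$
This is property 3. The case $i=j=0$ shows that $\int f_1=1$.

**Membership in $\mathcal F$.** The orthonormal Gegenbauer polynomials that make up $P$ are bounded by $m^C$ on $[-1,1]$. By Bernstein's growth inequality, they are bounded by $m^C\rho_2^m$ on $[1,\xi(0)]$. This interval contains $\xi(g)$ whenever $b(g)\ne0$.

Markov's inequality gives $|Q(t,t')-Q(t,0)|\le2m^6|t'|$ for $|t|,|t'|\le1$, and $\epsilon/\eta\le1$ for large $m$. So on $[-1,1]$, $H$ is $(1-x^2)^{3/2}$ times a polynomial of degree $O(m^3)$ bounded by $m^C(\rho_2/\rho_1)^m$.

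A further application of Markov's inequality shows that $H\to0$ in $C^1(\mathbb R)$. Since $|\xi'|$ is smooth on $J$, it follows that $f_1\to1/2$ in $C^1[-1,1]$. Hence $f_1\in\mathcal F$ for all large $m$. ∎
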